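# Towards a Short Proof of Greedy Low-Rank Learning: One Integral Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Lyu (2021) showed that, under regularity assumptions, gradient flow for matrix factorization with infinitesimal initialization follows a greedy rank-increasing algorithm. Their result rests on a theorem about escape from an unstable equilibrium. We give a short, elementary proof of that theorem. After a change of variables, every trajectory solves an integral equation with a bounded kernel on a bounded interval. Subtracting two such equations gives the existence of the limiting trajectory, its independence of the initialization, and the convergence rate at once. The proof needs no diagonalization, invariant manifold or intermediate matching time, and it improves the rate. We then recover the equivalence with the greedy algorithm in the first and later phases, as well as the extension to depth $\ge 3$.

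## 1 Introduction

Overparameterized models can fit their data in many ways, so the solution they learn depends on the training algorithm. Matrix factorization is a standard setting for studying this dependence. Gunasekar et al. (2017) conjectured that Gradient Flow (GF) from small initialization selects the solution of least nuclear norm. Li, Luo and Lyu (2021), henceforth LLL, disproved the conjecture by relating GF to *Greedy Low-Rank Learning* (GLRL), which raises the rank one step at a time.

Their main theorem says that trajectories leaving a saddle converge, after a time shift, to the trajectory of GLRL. Their proof diagonalizes the Jacobian and establishes three estimates: on norm growth, on the linearization error, and on the distance between two trajectories. These are joined at an intermediate time to construct the limit, and joined again at a tuned time to handle general initializations. Jordan blocks need a further argument.

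**Our Contributions.** We replace this chain by one integral equation and two short estimates on it (Theorem 5.2). We also replace the eigenvector classification needed in later phases by one application of the chain rule (Lemma 5.5). No result of LLL is used. The correspondence with their December 2020 version is as follows.

| Statement | LLL | Here |
|---|---|---|
| Escape from an equilibrium | Theorems 5.3, E.7 | Theorem 5.2 |
| First phase of GLRL | Theorems 5.6, 5.8 | Theorems 5.3, 5.4 |
| Later phases | Theorems 5.11, G.2 | Theorem 5.6 |
| Depth $\ge 3$ | Theorem 6.2 | Theorem 6.1 |

For top eigenvalue $\mu$ and spectral gap $\gamma$, LLL obtain the convergence exponent $\gamma/(\mu+\gamma)$. Theorem 5.2 gives every exponent below $\min\{1,\gamma/\mu\}$.

## 2 Related Works

**Escape from Small Initialization.** The closest work is LLL, to whom the formulation of the results and the use of the end-to-end dynamics are due. Kumar and Haupt (2025) treat homogeneous networks by a method inspired by LLL, again constructing the limit in a separate lemma. Jacot et al. (2021) analyze the first escape in linear networks through a Hartman–Grobman-type bijection between escape paths. Both papers cover models or initializations that we do not.

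**Unstable Equilibria.** Bakhtin (2008) studies noisy escape under the same spectral hypothesis, using the invariant curve supplied by the Hadamard–Perron theorem. The scalar version of the limiting trajectory appears in Baker et al. (2018).

Our tools are classical. Variation of constants with a weighted supremum norm comes from the Lyapunov–Perron method (see Coddington and Levinson, 1955, Chapter 13). The substitution $\theta=ry$ is the usual blow-up to an equation of Briot–Bouquet type. Our contribution is to apply these tools directly to two trajectories with different starting times, so that no limiting object has to be built first.

## 3 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The sets $\mathbb S_d$, $\mathbb S_d^+$ and $\mathbb S^+_{d,\le k}$ consist of the symmetric matrices, the positive semidefinite (PSD) matrices, and the PSD matrices of rank at most $k$. Eigenvalues $\lambda_j$ are listed in decreasing order.

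**Gradient Flow.** Let $f:\mathbb R^{d\times d}\to\mathbb R$ be convex and $\mathcal C^3$, with $f(W)=f(W^\top)$, and put $G(W):=-\nabla f(W)$. GF on $\mathcal L(U):=\frac12f(UU^\top)$ is $\dot U=G(UU^\top)U$. Hence $W=UU^\top$ solves

$$\dot W=g(W):=G(W)W+WG(W).\tag{1}$$

Let $\phi(W_0,t)$ be the solution starting from $W_0$. We assume that it exists for all $W_0\succeq0$ and $t\ge0$.

**Greedy Low-Rank Learning.** GLRL starts at $\overline W=0$. While $\overline W$ does not minimize $f$ on $\mathbb S_d^+$, it takes a unit top eigenvector $v_1$ of $G(\overline W)$, runs (1) from $\overline W+\epsilon v_1v_1^\top$, and replaces $\overline W$ by the limit. Each run is called a phase. We are interested in $\epsilon\to0$.

## 4 Warmup Examples

Two solvable cases suggest the right variables and show the two sources of error.

**Linear Loss.** Suppose $G\equiv\mathrm{diag}(\mu_1,\mu_2)$ with $\mu_1>\max\{\mu_2,0\}$, and let all entries of $W(0)$ equal $a$. Measure time by $r=ae^{2\mu_1t}$ and put $c=(\mu_1-\mu_2)/(2\mu_1)$. Then

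$$\frac Wr=\begin{bmatrix}1&(a/r)^c\\(a/r)^c&(a/r)^{2c}\end{bmatrix}.$$

The initial direction is forgotten at rate $(a/r)^c$.

**Logistic Growth.** For $f(W)=\frac14\|W-e_1e_1^\top\|^2$ and $W=xe_1e_1^\top$, equation (1) reads $\dot x=x-x^2$. With $x(0)=a$, $r=ae^t$ and $y=x/r$, it becomes $dy/dr=-y^2$ with $y(a)=1$. So $y=1/(1+r-a)$. Letting $a\to0$ now only moves the starting time from $a$ to $0$, which causes an error of order $a$.

These examples also show that neither term in the threshold $\min\{1,\gamma/\mu\}$ can be raised.

## 5 Gradient Flow Follows GLRL

### 5.1 The Limiting Trajectory: One Integral Equation

Consider $\dot\theta=g(\theta)$ on a Euclidean space, where $g$ is $\mathcal C^2$, $g(0)=0$, and the flow $\phi$ exists for $t\ge0$. Assume that $J:=Dg(0)$ has an algebraically simple eigenvalue $\mu>0$, and that all other eigenvalues have real part at most $\mu-\gamma$, where $\gamma>0$. Let $u$ and $v$ be left and right eigenvectors for $\mu$ with $\langle u,v\rangle=1$.

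**Definition 5.1.** For $q>0$, let $\mathcal K_q:=\{\delta\ne0:\langle\delta,u\rangle\ge q\|\delta\|\}$. A family $x_\alpha\to x$ has *positive alignment* with $u$ if, for some $q$, we have $x_\alpha-x\in\mathcal K_q$ for all small $\alpha$.

For $\delta\in\mathcal K_q$, define the shifted trajectory

$$\theta_\delta(t):=\phi\Big(\delta,\;t+\tfrac1\mu\log\tfrac1{\langle\delta,u\rangle}\Big).$$

**Theorem 5.2.** *The limit $z(t):=\lim_{\epsilon\downarrow0}\theta_{\epsilon v}(t)$ exists for all $t\in\mathbb R$ and solves $\dot z=g(z)$. For every $t\in\mathbb R$, $q>0$ and $0<\kappa<\min\{1,\gamma/\mu\}$, there is a constant $C$ such that*

$$\|\theta_\delta(t)-z(t)\|\le C\|\delta\|^\kappa\quad\text{for all sufficiently small }\delta\in\mathcal K_q.\tag{2}$$

*In particular, (2) holds with $\kappa=\gamma/(\mu+\gamma)$.*

*Proof.* Rescale time so that $\mu=1$, and decrease $q$ so that $v\in\mathcal K_q$. Put

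$$N(x):=g(x)-Jx,\qquad S(\lambda):=e^{(J-I)\log\lambda}.$$

The matrix $S(\lambda)$ fixes $v$. On the invariant complement $u^\perp$, the eigenvalues of $J-I$ have real part less than $-\kappa$. Also, $N$ is $\mathcal C^2$ with $N(0)=0$ and $DN(0)=0$. So there is $K\ge1$ such that, for $\lambda\ge1$ and $\|x\|,\|\tilde x\|\le R\le1$,

$$\|S(\lambda)\|_2\le K,\qquad\|S(\lambda)-vu^\top\|_2\le K\lambda^{-\kappa},\qquad\|N(x)-N(\tilde x)\|\le KR\|x-\tilde x\|.\tag{3}$$

Set $B:=2K/q$ and $\rho:=(1-\kappa)/(2K^2B)$. Note that $B\rho\le1$.

Take $\delta\in\mathcal K_q$ with $a:=\langle\delta,u\rangle<\rho$, and let $y(r):=\theta_\delta(\log r)/r$ for $r\in[a,\rho]$. In these variables, the variation of constants formula is

$$y(r)=S(r/a)\,\frac\delta a+\int_a^rS(r/s)\,\frac{N(s\,y(s))}{s^2}\,ds.\tag{4}$$

Since $\|\delta/a\|\le1/q$ and $vu^\top\delta/a=v$, the bounds (3) give two facts:

- The first term has norm at most $B/2$ and lies within $\frac B2(a/r)^\kappa$ of $v$.
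- As a function of $y(s)$, the integrand vanishes at $0$ and is $K^2B$-Lipschitz on the ball of radius $B$.

*Boundedness.* As long as $\|y\|\le B$, equation (4) gives $\|y(r)\|\le B/2+K^2B^2\rho<B$. Hence $\|y\|<B$ on all of $[a,\rho]$.

*Comparison.* Let $\tilde y$ come from another $\tilde\delta\in\mathcal K_q$, with $\tilde a\le a$, and subtract the two copies of (4). The first terms differ by at most $B(a/r)^\kappa$. The extra integral over $[\tilde a,a]$ has norm at most $K^2B^2a\le Ba/\rho\le B(a/r)^\kappa$. Writing

$$m:=\max_{a\le r\le\rho}\,(r/a)^\kappa\|y(r)-\tilde y(r)\|,$$

we obtain, by the choice of $\rho$,

$$\|y(r)-\tilde y(r)\|\le2B(a/r)^\kappa+K^2B\int_a^rm\,(a/s)^\kappa\,ds\le\Big(2B+\frac m2\Big)(a/r)^\kappa.$$

Thus $m\le4B$, that is,

$$\|y(r)-\tilde y(r)\|\le4B(a/r)^\kappa\qquad(a\le r\le\rho).\tag{5}$$

*Passing to the limit.* For $t\le\log\rho$, (5) says that $\theta_\delta(t)$ is Cauchy as $\delta\to0$ in $\mathcal K_q$. Its limit is $z(t)$, because $\epsilon v\in\mathcal K_q$. Letting $\tilde\delta\to0$ in (5) and using $a\le\|u\|\|\delta\|$ gives (2). For $t>\log\rho$, apply $\phi(\cdot,t-\log\rho)$, which is Lipschitz near $z(\log\rho)$. Finally, the identity $\theta_\delta(t+s)=\phi(\theta_\delta(t),s)$ for $s\ge0$ passes to the limit, so $z$ is a solution. ∎

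The boundedness step itself guarantees existence up to $r=\rho$. After that, the proof only uses the flow near a finite piece of the orbit of $z$. So it suffices that this one orbit exists for all later times. In our applications it does, because it starts at a limit of PSD matrices.

### 5.2 From GF to GLRL: The First Phase

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $G(0)$, with orthonormal eigenvectors $v_1,\dots,v_d$.

**Theorem 5.3.** *Assume $\mu_1>\max\{\mu_2,0\}$. Then*

$$W_1^{\mathrm G}(t):=\lim_{\epsilon\downarrow0}\phi\Big(\epsilon v_1v_1^\top,\;\tfrac1{2\mu_1}\log\tfrac1\epsilon+t\Big)$$

*exists and solves (1). Let PSD matrices $W_\alpha\to0$ have positive alignment with $v_1v_1^\top$. For every $t\in\mathbb R$ and $0<\kappa<\min\{1,\frac{\mu_1-\mu_2}{2\mu_1}\}$,*

$$\Big\|\phi\Big(W_\alpha,\;\tfrac1{2\mu_1}\log\tfrac1{v_1^\top W_\alpha v_1}+t\Big)-W_1^{\mathrm G}(t)\Big\|=O(\|W_\alpha\|^\kappa).$$

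*Proof.* On $\mathbb S_d$, the Jacobian of (1) at $0$ is the self-adjoint map $\Delta\mapsto G(0)\Delta+\Delta G(0)$. The matrices $v_iv_j^\top+v_jv_i^\top$ with $i\le j$ form an eigenbasis, with eigenvalues $\mu_i+\mu_j$. Apply Theorem 5.2 with $u=v=v_1v_1^\top$, $\mu=2\mu_1$ and $\gamma=\mu_1-\mu_2$. ∎

When GLRL stops after one phase, the endpoints agree too. The proof is in Appendix B.

**Theorem 5.4.** *In the setting of Theorem 5.3, suppose that $f$ is analytic and $W_1^{\mathrm G}(t)$ is bounded for $t\ge0$. Then $\overline W_1:=\lim_{t\to\infty}W_1^{\mathrm G}(t)$ exists. If $\overline W_1$ minimizes $f$ on $\mathbb S_d^+$, then $\lim_{\alpha\to0}\lim_{t\to\infty}\phi(W_\alpha,t)=\overline W_1$.*

### 5.3 From GF to GLRL: Later Phases

Let $\overline W$ be a local minimizer of $f$ on $\mathbb S^+_{d,\le k}$, with $k\ge1$, that is not a minimizer on $\mathbb S_d^+$. Now let $\mu_i$ and $v_i$ be the ordered eigenvalues and orthonormal eigenvectors of $G(\overline W)$, and assume $\mu_1>\mu_2$. The following lemma is proved in Appendix A.

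**Lemma 5.5.** *We have $g(\overline W)=0$ and $\mu_1>0$. On $\mathbb S_d$, the Jacobian $Dg(\overline W)$ has the algebraically simple eigenvalue $2\mu_1$, with left eigenvector $v_1v_1^\top$. Its other eigenvalues are real and at most $\mu_1+\mu_2$. Moreover, $\overline Wv_1=0$.*

**Theorem 5.6.** *The limit*

$$W^{\mathrm G}(t):=\lim_{\epsilon\downarrow0}\phi\Big(\overline W+\epsilon v_1v_1^\top,\;\tfrac1{2\mu_1}\log\tfrac1\epsilon+t\Big)$$

*exists and solves (1). Suppose that $W_\alpha\succeq0$ and that, for some times $T_\alpha$, the matrices $X_\alpha:=\phi(W_\alpha,T_\alpha)$ tend to $\overline W$ with positive alignment with $v_1v_1^\top$. For every $t\in\mathbb R$ and $0<\kappa<\min\{1,\frac{\mu_1-\mu_2}{2\mu_1}\}$,*

$$\Big\|\phi\Big(W_\alpha,\;T_\alpha+\tfrac1{2\mu_1}\log\tfrac1{v_1^\top X_\alpha v_1}+t\Big)-W^{\mathrm G}(t)\Big\|=O(\|X_\alpha-\overline W\|^\kappa).$$

*Proof.* By Lemma 5.5, Theorem 5.2 applies to $\theta=W-\overline W$, with $u=v_1v_1^\top$, $\mu=2\mu_1$ and $\gamma=\mu_1-\mu_2$. The perturbations $\epsilon v_1v_1^\top$ and $X_\alpha-\overline W$ eventually lie in a common cone $\mathcal K_q$. Their inner products with $u$ are $\epsilon$ and $v_1^\top X_\alpha v_1$. Applying (2) to the first gives $W^{\mathrm G}=\overline W+z$, and applying it to the second gives the bound. ∎

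**The whole trajectory.** Theorem 5.3 starts the correspondence between GF and GLRL. Theorem 5.6 continues it through each critical point where its hypotheses hold. The proof of Theorem 5.4 applies unchanged to the last phase. As in LLL, local minimality, the eigenvalue gap and positive alignment at the intermediate critical points are assumptions.

## 6 Greater Depth: The Same Change of Time

Let $L\ge3$ and $P=L/2$. For $W_0\succeq0$, let $\phi_L(W_0,t)$ be the product $U_1\cdots U_L$ under GF on $f(U_1\cdots U_L)$, started from the balanced factorization $U_i=W_0^{1/L}$. This is the end-to-end flow studied by LLL. We again assume that it exists for $t\ge0$. Here $\mu_i$ and $v_i$ refer to $G(0)$.

**Theorem 6.1.** *Suppose $\|G(0)\|_2=\mu_1>\max\{\mu_2,0\}$, and put $T_\alpha:=\frac{\alpha^{-(1-1/P)}}{2\mu_1(P-1)}$. For every $t\in\mathbb R$, the limit $\overline W(t):=\lim_{\alpha\downarrow0}\phi_L(\alpha v_1v_1^\top,T_\alpha+t)$ exists, and*

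$$\|\phi_L(\alpha I,T_\alpha+t)-\overline W(t)\|=O\big(\alpha^{\frac1{P(P+1)}}\big),\qquad\lambda_j\big(\phi_L(\alpha I,T_\alpha+t)\big)=O(\alpha)\quad(j\ge2).$$

The Jacobian at the origin now vanishes, so Theorem 5.2 does not apply. The proof in Appendix C keeps LLL's variable $M=W^{1/P}$, their diagonal approximation, their matching scale and their eigenvalue bound. Measuring time by the size of the leading mode merges their growth, approximation and stability lemmas into one differential inequality with constant coefficients.

## 7 Conclusion and Future Directions

At depth two, the equivalence between GF and GLRL reduces to subtracting two copies of (4). We have not addressed when positive alignment holds at later critical points. It would also be useful to find an analogue of (4) that removes the matching scale at depth $\ge3$.

## A Eigenvalues of the Jacobian

*Proof of Lemma 5.5.* Write $\overline W=\overline U\,\overline U^\top$ with $\overline U\in\mathbb R^{d\times k}$, and abbreviate $G=G(\overline W)$. Since $\overline U$ is a local minimizer of $\mathcal L$, we have $G\overline U=0$ and $H:=\nabla^2\mathcal L(\overline U)\succeq0$. In particular, $G\overline W=\overline WG=0$ and $g(\overline W)=0$.

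If $\mu_1\le0$, convexity would give $f(W)-f(\overline W)\ge-\langle G,W\rangle\ge0$ for all $W\succeq0$, contrary to assumption. So $\mu_1>0$, and $\overline Wv_1=\overline WGv_1/\mu_1=0$.

Let $J=Dg(\overline W)$, and let $\Pi$ be the orthogonal projection onto $\ker\overline W$, which commutes with $G$. Apart from $G\Delta+\Delta G$, each term of $J[\Delta]$ has a factor $\overline W$ on the left or right. Hence

$$\Pi J[\Delta]\Pi=G(\Pi\Delta\Pi)+(\Pi\Delta\Pi)G.$$

Thus $v_1v_1^\top$ is a left eigenvector for $2\mu_1$, and $\mathcal T:=\{\Delta\in\mathbb S_d:\Pi\Delta\Pi=0\}$ is invariant. On the quotient $\mathbb S_d/\mathcal T$, the eigenvalues of $J$ are $\nu_i+\nu_j$ with $i\le j$, where the $\nu_i$ are the eigenvalues of $G$ on $\ker\overline W$. One of these sums is $2\mu_1$, and the rest are at most $\mu_1+\mu_2$.

It remains to consider $\mathcal T$. The map $A[E]:=E\overline U^\top+\overline UE^\top$ has range $\mathcal T$, as one sees in block form with respect to $\operatorname{range}\overline W\oplus\ker\overline W$. Differentiating

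$$g(UU^\top)=-\nabla\mathcal L(U)\,U^\top-U\,\nabla\mathcal L(U)^\top$$

at $\overline U$ gives $JA=-AH$. The image under $A$ of an eigenbasis of $H$ therefore spans $\mathcal T$, and its nonzero members are eigenvectors of $J$ with eigenvalues at most $0$. Finally, if $\mathcal T\ne\{0\}$, then $\overline W\ne0$ and $G$ is singular. In that case $\mu_2\ge0$, so these eigenvalues are also at most $\mu_1+\mu_2$. ∎

## B Proof of Convergence to the Minimizer

*Proof of Theorem 5.4.* Like LLL, we use the standard length argument based on the inequality of Łojasiewicz (1965): if $\mathcal L$ is analytic near $U_*$, there are $c>0$ and $\beta\in(0,1)$ such that $\|\nabla\mathcal L(U)\|\ge c|\mathcal L(U)-\mathcal L(U_*)|^\beta$ near $U_*$.

Consider a GF trajectory in $\mathbb R^{d\times d}$ along which $\ell:=\mathcal L(U)-\mathcal L(U_*)$ stays nonnegative. If $\ell$ reaches $0$, the trajectory is stationary from then on. Otherwise, near $U_*$,

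$$-\tfrac{d}{dt}\ell^{1-\beta}\ge c(1-\beta)\|\dot U\|.$$

So from time $t_0$ until it leaves this neighborhood, its length is at most $\ell(t_0)^{1-\beta}/(c(1-\beta))$. Consequently, for each $\eta>0$, any such trajectory that comes close enough to $U_*$ stays within $\eta$ of $U_*$ and converges.

Write $W_1^{\mathrm G}(t)=U(t)U(t)^\top$, where $U$ is GF from $W_1^{\mathrm G}(0)^{1/2}$. It is bounded, so it has an accumulation point $U_*$, and $\ell\ge0$ by monotonicity of the loss. Hence $U$ converges and $\overline W_1$ exists.

If $\overline W_1$ is a minimizer, take instead $U_*=\overline W_1^{1/2}$, so that $\ell\ge0$ on every trajectory. Fix $\eta>0$. By continuity of the square root, $\overline W_1$ has an open neighborhood in $\mathbb S_d^+$ from which (1) converges to a point within $\eta$ of $\overline W_1$. This neighborhood contains $W_1^{\mathrm G}(t)$ for some $t$. By Theorem 5.3, the trajectory from $W_\alpha$ enters it for all small $\alpha$. ∎

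## C Proofs for Greater Depth

### C.1 The End-to-End Dynamics

The isometry $(U_1,\dots,U_L)\mapsto(U_L^\top,\dots,U_1^\top)$ preserves the loss and fixes the initialization, so $W=U_1\cdots U_L$ stays symmetric. GF conserves each $U_i^\top U_i-U_{i+1}U_{i+1}^\top$ (Arora et al., 2018), and these vanish initially. Hence $M:=U_1U_1^\top$ satisfies $M^L=W^2$. From $\dot U_1U_1^\top=G(W)W$ we get $\dot M=G(W)W+WG(W)$.

Each eigenvalue $\lambda=\lambda_j(M)$ is locally Lipschitz in time. Where it is differentiable, $\dot\lambda=x^\top\dot Mx$ for some unit eigenvector $x$ for $\lambda$. To see this, take unit eigenvectors $x_h$ at time $t+h$, pass to a subsequential limit $x$, and divide the following identity by $h$:

$$x^\top(M(t+h)-M(t))x_h=(\lambda(t+h)-\lambda(t))\,x^\top x_h.$$

Since $\|Wx\|=\lambda^P$, we obtain

$$|\dot\lambda|\le2\|G(W)\|_2\,\lambda^P\quad\text{almost everywhere}.\tag{6}$$

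By Grönwall's inequality the rank is constant, so $W$ stays PSD. Therefore $W=M^P$ and $\dot M=F(M):=g(M^P)$.

We also need the following inequality for PSD matrices $X,Y$:

$$\|X^P-Y^P\|\le P\max\{\|X\|_2,\|Y\|_2\}^{P-1}\|X-Y\|.\tag{7}$$

For eigenpairs $(\xi,x)$ of $X$ and $(\zeta,y)$ of $Y$, we have $x^\top(X^P-Y^P)y=(\xi^P-\zeta^P)x^\top y$ and $x^\top(X-Y)y=(\xi-\zeta)x^\top y$. Applying the mean value theorem and summing squares over orthonormal eigenbases gives (7).

### C.2 Proof of Theorem 6.1

Rescale time so that $2\mu_1=1$, and put $a=\alpha^{1/P}$. For shifted time $t<0$, let $r=((P-1)|t|)^{-1/(P-1)}$. The initial time $t=-T_\alpha$ corresponds to $r=a$, and the dynamics becomes $r^PM'=F(M)$, where $'$ denotes $d/dr$. The initial value $M(a)$ is $aI$ or $av_1v_1^\top$. All constants below are independent of $a$.

For $r\le1$, let $\mathcal B_r:=\{X\succeq0:\|X\|_2\le r+r^2\}$. By (7) and $2\|G(0)\|_2=1$, the Lipschitz constant of $F$ on $\mathcal B_r$ is at most

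$$(1+O(r^P))\,P(r+r^2)^{P-1}\le Pr^{P-1}+\Lambda r^P$$

for some constant $\Lambda$. Suppose that $M(r),Y(r)\in\mathcal B_r$ and $\|r^PY'-F(Y)\|\le\eta r^{2P}$. Then $D:=\|M-Y\|/r^P$ satisfies

$$D'\le\Lambda D+\eta\quad\text{almost everywhere}.\tag{8}$$

We use this inequality twice.

**Comparison with a diagonal curve.** In the basis $(v_j)$, let $Y=\mathrm{diag}(m_j)$ solve $r^Pm_j'=2\mu_jm_j^P$ with $Y(a)=M(a)$. Then $m_1=r$. For $j\ge2$, either $m_j=0$ or

$$m_j^{1-P}=a^{1-P}-2\mu_j(a^{1-P}-r^{1-P}).$$

Since $2\mu_j<1$, we have $m_j\le r$ and $m_j=O(a)$. The curve $Y$ solves the equation for $M$ with $G$ frozen at $G(0)$, so (8) holds with $\eta=O(1)$ and $D(a)=0$. Thus $\|M-Y\|\le Cr^{P+1}$ as long as $M\in\mathcal B_r$.

Fix $\rho\le1$ with $C\rho^{P-1}<1$. For $r\le\rho$, this bound forces $\|M\|_2<r+r^2$, so $M$ cannot leave $\mathcal B_r$. Hence

$$\|M(r)-rv_1v_1^\top\|=O(a+r^{P+1})\qquad(a\le r\le\rho).\tag{9}$$

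**Comparison of two solutions.** Now let $Y$ be an exact solution with either type of initial value and with parameter $\tilde a\le a$. Put $b=a^{1/(P+1)}$, which lies in $[a,\rho]$ for small $a$. By (9), $D(b)=O(a/b^P)=O(b)$. By (8) with $\eta=0$, we have $D=O(b)$ on $[b,\rho]$.

So at each fixed $r\le\rho$, both families are Cauchy and approach a common limit with error $O(b)$. Since $F$ is locally Lipschitz, the same bound holds uniformly on each later compact time interval. By (7) it passes to $W=M^P$. As $b=\alpha^{1/(P(P+1))}$, this proves the existence of the limit and the first estimate.

**The small eigenvalues.** Let $M(a)=aI$. By (9), $\lambda_2(M)=O(a)$ at $r=b$, so $\lambda_2(M)^{1-P}\ge ca^{1-P}$ there for some $c>0$. From $r=b$ to any fixed shifted time $t$, the matrix $M$ is uniformly bounded, and the elapsed time is $O(b^{1-P})=o(a^{1-P})$. By (6), $\lambda_2(M)^{1-P}$ has bounded time derivative on this interval. It therefore remains at least $\frac c2a^{1-P}$ for small $a$. Hence $\lambda_j(W)\le\lambda_2(M)^P=O(\alpha)$ for all $j\ge2$. ∎
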